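# BERRY–ESSEEN BOUNDS IN THE NUMBER OF SUMMANDS FOR DEGENERATE U-STATISTICS ON GRAPHS

Claude

*Autonomous unpublished manuscript*

Let i.i.d. random variables $X_u$ be attached to the vertices of a graph with $m$ edges. Let $\phi$ be a symmetric degenerate kernel with $\mathbf E|\phi|^3<\infty$ and $\mathbf E(\mathbf E\{\phi^2|X\})^2<\infty$, and put
$$T=m^{-1/2}\sum_{uv\in E}\phi(X_u,X_v).$$
For the complete graph on $N$ vertices, Bentkus and Götze obtained the rate $N^{-1}$. We ask whether this is the Berry–Esseen rate $m^{-1/2}$ of a sum of $m$ terms, and so persists on other graphs. If $\phi$ has at least nine nonzero eigenvalues, we prove that for every graph the Kolmogorov distance between $T$ and its Gaussian counterpart is
$$\mathcal O\Big(m^{-1/2}+m^{-2}\sum_v(\deg v)^2\Big).$$
With eight eigenvalues this bound is false. For regular graphs it equals $\mathcal O(m^{-1/2})$. It follows from a Lyapunov-type inequality in which the kernels and the distributions may vary. We also show that the unnormalized sum has concentration $\mathcal O(m^{-1/2})$ on unit intervals if the degrees are at most $m^{1-\alpha}$, $0<\alpha\le1/2$, and more than $4/\alpha$ eigenvalues are nonzero.

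*Key words and phrases.* Incomplete U-statistics, Gaussian quadratic forms, Edgeworth expansions, concentration functions, accompanying laws.

## 1. Introduction

Let $(V,E)$ be a simple graph with $N$ vertices and $m\ge1$ edges. Let $X,\bar X$ and $X_u$, $u\in V$, be i.i.d. random variables, and let $\phi$ be a symmetric kernel such that $\mathbf E\phi(x,X)=0$ for all $x$ and
$$\mathbf E\phi^2(X,\bar X)=1,\quad \gamma_3=\mathbf E|\phi(X,\bar X)|^3<\infty,\quad \gamma_{2,2}=\mathbf E\big(\mathbf E\{\phi^2(X,\bar X)|X\}\big)^2<\infty. \tag{1.1}$$
Denote the eigenvalues of $\phi$ by $q_j$, where $|q_1|\ge|q_2|\ge\cdots$. We study
$$T=m^{-1/2}\sum_{uv\in E}\phi(X_u,X_v). \tag{1.2}$$

For the complete graph, Bentkus and Götze (1999), cited below as BG, approximated $T$ by a weighted $\chi^2$ law with error $\mathcal O(N^{-1})$, assuming $q_{13}\neq0$. This rate has two readings. It is the square of the usual rate for $N$ observations. It is also the usual rate $m^{-1/2}$ for $m$ independent summands, although the summands are dependent and the limit is not normal. The complete graph cannot distinguish between the two. Which one survives when edges are removed?

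It turns out that each reading contributes its own term to the error, and that the second dominates on every regular graph. We prove this in a setting with no symmetry.

Let $X_u$, $u\in V$, be independent, with laws $\mu_u$ on disjoint spaces $\mathcal X_u$. Put $\mathcal X=\bigcup\mathcal X_u$ and $\mu=\sum\mu_u$. Let $g$ be a symmetric kernel on $\mathcal X^2$ which vanishes on each $\mathcal X_u^2$, and write $g_x=g(x,\cdot)$. Consider
$$T=\sum_{u<v}g(X_u,X_v)+\sum_u\ell(X_u),\qquad \mathbf Eg(x,X_u)=\mathbf E\ell(X_u)=0,\quad \mathbf ET^2\le1. \tag{1.3}$$
Let $\lambda_j$ be the eigenvalues of $g$ on $L^2(\mu)$, ordered by decreasing modulus. Define
$$M^2(x)=\ell^2(x)+\int g_x^2\,d\mu,\qquad L=\iint|g|^3\,d\mu\,d\mu+\int M^4\,d\mu,\qquad \varrho^2=\sum_{j\ge9}\lambda_j^2 .$$
Let $G$ be the isonormal Gaussian process on $L^2(\mu)$ and $I_2$ the double Wiener–Itô integral. The Gaussian counterpart of $T$ is $T_0=\frac12I_2(g)+G(\ell)$. Let $F$ and $F_0$ be the distribution functions of $T$ and $T_0$. The Edgeworth correction is
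$$F_1(x)=\frac i{2\pi}\int e^{-itx}\hat F_1(t)\frac{dt}t,\qquad \hat F_1(t)=\frac{(it)^3}6\int\mathbf E\big(\ell(y)+G(g_y)\big)^3e^{itT_0}\,\mu(dy).$$
It vanishes if $\ell=0$; see (6.3). Write $\Delta=\sup_x|F(x)-F_0(x)-F_1(x)|$. The letters $c,c_1,c_2$ stand for positive absolute constants.

**THEOREM 1.1.** *If $\varrho>0$ and $L<\infty$, then the statistic* (1.3) *satisfies*
$$\Delta\le c_1\varrho^{-c_2}L .$$

For (1.2) we have $F_1=0$, and $T_0$ is distributed as $(2\sqrt m)^{-1}\sum_{i,j}a_iq_j(\eta_{ij}^2-1)$. Here the $a_i$ are the adjacency eigenvalues and the $\eta_{ij}$ are i.i.d. standard normal.

**COROLLARY 1.2.** *Assume* (1.1) *and let $T$ be given by* (1.2).

(i) *If $q_9\ne0$, then for every graph*
$$\Delta\le C\Big(\frac{\gamma_3}{\sqrt m}+\frac{\gamma_{2,2}}{m^2}\sum_v(\deg v)^2\Big),\qquad C\le c_1\Big(\sum_{j\ge9}q_j^2\Big)^{-c_2}. \tag{1.4}$$
*In particular, $\Delta\le3C(\gamma_3+\gamma_{2,2})m^{-1/2}$ for every regular graph.*

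(ii) *If all degrees are at most $\sqrt{m/8}$, then $\Delta\le c(\gamma_3+\gamma_{2,2})m^{-1/2}$, with no condition on the eigenvalues.*

Thus the Berry–Esseen rate (a perfect matching) and the rate of BG (the complete graph) are the two ends of one scale. For the complete graph we also recover the expansion of BG with nine eigenvalues instead of thirteen (Theorem 7.1). They obtained nine only when the third moments vanish.

For the concentration function $Q(S;\lambda)=\sup_x\mathbf P\{x\le S\le x+\lambda\}$, a kernel of high rank removes the second term of (1.4), even on very irregular graphs. Let $V=V_1\cup V_2$ be a partition crossed by at least $m/2$ edges; such a partition always exists. Put
$$T_*=\sum_{uv\in E}\phi(X_u,X_v)+f_1+f_2,$$
where $f_i$ is any measurable function of $(X_u)_{u\in V_i}$.

**THEOREM 1.3.** *Assume* (1.1). *Let $0<\alpha\le1/2$, and let $q_d\neq0$ for some $d>4/\alpha$. If all degrees are at most $m^{1-\alpha}$, then*
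$$Q(T_*;\lambda)\le C(1+\lambda)m^{-1/2},\qquad\lambda\ge0,$$
*where $C$ depends only on $\alpha$, $\phi$ and the law of $X$.*

For the complete bipartite graph with sides $N_1\le N_2$, Theorem 1.2 of BG gives the order $N_1^{-1}$. Under its hypotheses, Theorem 1.3 gives $(N_1N_2)^{-1/2}$.

**EXAMPLE 1.4.** Let the values of $\phi$ lie in an arithmetic progression. By Chebyshev's inequality, (1.2) has an atom of order at least $m^{-1/2}$ on every graph, whereas $F_0$ is continuous. So the order $m^{-1/2}$ cannot be improved. For instance, the number of monochromatic edges in a uniform colouring with a fixed number $r\ge10$ of colours has $\Delta\asymp m^{-1/2}$ on all regular graphs.

Next, take $\phi$ proportional to $\langle x,y\rangle$ on $\{\pm1\}^d$. Take a complete bipartite graph whose smaller side has an even number $N_1\asymp m^\alpha$ of vertices. The vectors on that side sum to zero with probability of order $N_1^{-d/2}$. Hence Theorem 1.3 fails for $d<1/\alpha$.

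**THEOREM 1.5.** *There is a bounded kernel with eight nonzero eigenvalues for which* (1.4) *fails, for every constant $C$, on some graph. Likewise, the bound* (1.11) *of BG becomes false if $q_9$ is replaced by $q_8$.*

BG expected five eigenvalues to suffice. Theorem 1.5 shows that nine is the correct number for bounds that are uniform under their moment conditions. It says nothing against five for a fixed statistic on the complete graph. We do not determine the least rank needed for regular graphs, or the threshold between $1/\alpha$ and $4/\alpha$ in Theorem 1.3.

The closest earlier work, besides BG, concerns scalar forms $\sum a_{uv}X_uX_v$. Götze and Tikhomirov (1999) proved first order bounds, which are of order $N^{-1/2}$ for a regular graph. Götze and Tikhomirov (2005) proved second order bounds that depend on the thirteenth eigenvalue of the normalized matrix. For a $D$-regular graph all these eigenvalues are $\mathcal O(\sqrt{D/N})$, so they stay away from zero only if the graph is dense. For approximations based on the normal law, see Götze, Tikhomirov and Yurchenko (2007) and Privault and Serafin (2022). For monochromatic edges, see Bhattacharya, Diaconis and Mukherjee (2017) and Fang (2015), whose bound contains the term $m^{-1/4}$.

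For quadratic forms of i.i.d. sums, Götze and Zaitsev (2014) reached dimension five, with constants depending on the whole covariance. Bogatyrev, Götze and Ulyanov (2006) treated shifted balls using twelve eigenvalues. Naumov, Samsonov, Spokoiny and Ulyanov (2026) obtained a fourth moment bound for centred balls and non-identical summands. They measure nondegeneracy by a spectral tail, as we do. Their result concerns nonnegative forms, and its error term involves the diagonal of the form. Liu, Liu, Shao, Shi and Xu (2026) found the rates for complete U-statistics under third moments alone.

From BG we take the discretization, the symmetrization and the multiplicative inequality. Two further steps are needed. First, we merge the vertices at random into about $1/L$ blocks. The blocks then interact like the vertices of a complete graph, however sparse the original graph is. Second, we pass to the accompanying Poisson law, as Bentkus, Götze and Zaitsev (1997) did for quadratic forms, and interpolate between it and the Gaussian law. Following Bergström's classical idea, we use the Gaussian component to absorb derivatives. A spectrally truncated Cameron–Martin shift saves almost two powers of the Fourier variable, and hence four eigenvalues.

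Section 2 fixes notation and states the basic lemmas. Sections 3 and 4 prove Theorems 1.3 and 1.1, using results established in Sections 5 and 6. Section 7 contains the applications and the proof of Theorem 1.5.

## 2. Notation and auxiliary results

We write $A\ll B$ for $A\le cB$, with subscripts for any further dependence of the constant. We write $A\lesssim B$ for $A\le c_1\varrho^{-c_2}B$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and its scalar product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions. Put $\mathcal X_U=\bigcup_{u\in U}\mathcal X_u$. Functions and kernels are extended linearly to finite combinations of point masses. Note that $\int M^2d\mu\le2$.

For a square integrable kernel $k$ with singular values $s_1\ge s_2\ge\cdots$, the Cauchy–Binet formula gives
$$\mathcal D_d(k):=\int\Big(\det\big(k(x_a,y_b)\big)_{a,b\le d}\Big)^2=(d!)^2\sum_{j_1<\dots<j_d}s_{j_1}^2\cdots s_{j_d}^2\ge d!\Big(\sum_{j\ge d}s_j^2\Big)^d. \tag{2.1}$$
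The integral is over all $2d$ variables. Summing over permutations $\pi$, we also have
$$\big(\det k(x_a,y_b)\big)^2\le d!\sum_\pi\prod_ak^2(x_a,y_{\pi(a)}). \tag{2.2}$$

Realize $X_u$ as $X_u^{\varepsilon_u}$, where $X_u^+,X_u^-$ are independent copies of $X_u$ and the $\varepsilon_u$ are independent symmetric signs. Let $\mathcal F$ be generated by all the $X_u^\pm$.

**LEMMA 2.1.** *Let $U,W\subset V$ be disjoint. Let $k$ be a kernel on $\mathcal X_U\times\mathcal X_W$, centred in each variable with respect to every $\mu_u$. Assume that, for some $L_0>0$ and $0<\eta\le1$,*
$$\iint k^2\le2,\qquad \iint|k|^3+\int\|k(x,\cdot)\|^4+\int\|k(\cdot,y)\|^4\le L_0,\qquad\mathcal D_d(k)\ge\eta .$$
*Then there is an $\mathcal F$-measurable $\Theta\ge1$, with $\mathbf E\Theta^2\ll_d\eta^{-c(d)}$, having the following property. Let*
$$S=\sum_{u\in U,\,v\in W}k(X_u,X_v)+f_1+f_2, \tag{2.3}$$
*where $f_1$ does not depend on $(X_v)_{v\in W}$ and $f_2$ does not depend on $(X_u)_{u\in U}$. Then $\psi(t)=|\mathbf E\{e^{itS}|\mathcal F\}|$ satisfies*
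$$\psi(t)\psi(t+\tau)\le\Theta\big(\tau^{-d/2}+(\tau L_0)^{d/2}\big),\qquad t\ge0,\ \tau>0 .$$

The proof is in Section 5. The next statement is Lemma 3.2 of BG with $A=B=1$.

**LEMMA 2.2.** *Let $s>8$ and $n,\Theta\ge1$. Let $\psi$ be continuous, with $0\le\psi\le1=\psi(0)$. If $\psi(t)\psi(t+\tau)\le\Theta((n\tau)^{-s/2}+\tau^{s/2})$ for all $t\ge0$ and $\tau>0$, then*
$$\int_{n^{-1/2}}^1\psi(t)\frac{dt}t\ll_s\frac{\Theta^2}n .$$

**LEMMA 2.3.** *Let $L\le c\varrho^{36}$ with $c$ sufficiently small. Then $V$ has a partition into sets $U_1,W_1,\dots,U_6,W_6$ such that each restriction $k_a$ of $g$ to $\mathcal X_{U_a}\times\mathcal X_{W_a}$ satisfies $\mathcal D_9(k_a)\gg\varrho^{18}$.*

**PROOF.** Put $b_u=\int M^2d\mu_u$, so that $\sum b_u^2\le L$. By (2.2), tuples with a point in $\mathcal X_u$ contribute $\mathcal O(b_u)$ to $\mathcal D_9(g)$. Since $g=0$ on $\mathcal X_u^2$, tuples with two points in $\mathcal X_u$ contribute $\mathcal O(b_u^2)$.

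Assign the vertices to the twelve sets independently and uniformly. Then $\mathbf E\mathcal D_9(k_a)\ge12^{-18}(\mathcal D_9(g)-\mathcal O(L))\gg\varrho^{18}$ by (2.1). By the Efron–Stein inequality the variance is $\mathcal O(L)$. Chebyshev's inequality completes the proof. □

Apply Lemma 2.1 with $t=0$. Every statistic (2.3) with $k=k_a$ then satisfies
$$|\mathbf Ee^{i\tau S}|\lesssim(1+\tau)^{-9/2},\qquad0<\tau\le L^{-1/2}. \tag{2.4}$$

Let $\Pi^s$ be a Poisson process with intensity $s\mu$, and let $\Pi^s_u$ be its restriction to $\mathcal X_u$. The bound (2.4) persists if some of the $X_u$ are replaced by $\Pi_u^1$. It also persists if all are replaced by $\Pi_u^s$ with $1/14\le s\le1$. Indeed, $f\mapsto s^{-1/2}f(\Pi^s_u)$ is an $L^2$ isometry on centred functions, so the singular values are unchanged or multiplied by $s$. By the triangle inequality, third and fourth moments increase by at most a constant factor.

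## 3. Bounds for concentration functions

We use a different subgraph at each scale of the Fourier variable.

**LEMMA 3.1.** *Let a bipartite graph have at least $m/2$ edges and degrees at most $m^{1-\alpha}$. Let $D,j\in\mathbb N$ satisfy $8j\le\min\{D,m/D,m^\alpha\}$. Then some induced subgraph has degrees at most $32D$ and at least $cjD/\log(2j)$ edges.*

**PROOF.** If at most $2j$ vertices have degree above $D$, delete them. At least $m/4\ge jD$ edges remain.

Otherwise choose $j$ such vertices on one side, and $D$ neighbours of each. Let $W_0$ be the set of all chosen neighbours. Each of the $j$ vertices has between $D$ and $jD$ neighbours in $W_0$. Hence, for some $i\ge0$, at least $j/\log_2(2j)$ of them have between $2^iD$ and $2^{i+1}D$.

Retain each point of $W_0$ independently with probability $2^{-i}$. By the Paley–Zygmund and Markov inequalities, each of the latter vertices has between $D/2$ and $32D$ retained neighbours with probability at least $1/16$. Fix an outcome in which at least $1/16$ of them do, and keep only these on their side. The degrees on the other side are at most $j\le D$. □

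**PROOF OF THEOREM 1.3.** In this proof constants may depend on $\alpha$, $\phi$ and the law of $X$. Put $\psi(t)=|\mathbf E\{e^{itT_*}|\mathcal F\}|$ and $n=\sqrt m$. For $i\ge0$ with $D=4^i\le m$, let
$$B_i=\min\{D,m/D\},\qquad j=\lfloor B_i^{2\alpha}/8\rfloor .$$
Suppose that $j\ge1$. Since $1\le B_i\le\sqrt m$, Lemma 3.1 applies to the edges between $V_1$ and $V_2$. It gives a subgraph with $m'$ edges.

Apply Lemma 2.1 to $T_*/\sqrt{m'}$, with $k=\phi/\sqrt{m'}$ on the edges of this subgraph and $k=0$ elsewhere. The singular values of $k$ are the products $|q_l|s_p$, where $\sum_ps_p^2=1$. Hence $\mathcal D_d(k)\ge q_1^2\cdots q_d^2$. We may take $L_0\ll m'^{-1/2}+D/m'$. For $2^{-i-1}\le\tau\le2^{-i}$ we obtain
$$\psi(t)\psi(t+\tau)\ll\Theta_i\Big(\frac1D+\frac D{m'}\Big)^{d/4}\ll\Theta_iB_i^{-\alpha d/2}\log^{d/4}(2B_i),\qquad\mathbf E\Theta_i^2\ll1 .$$
If $j=0$, the final bound holds trivially with $\Theta_i=1$.

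Fix $s$ with $8<s<2\alpha d$, and fix $0<\delta<\alpha d/2-s/4$. On the range above, $(n\tau)^{-s/2}+\tau^{s/2}\asymp B_i^{-s/4}$. Outside $[1/n,1]$ this sum exceeds $1$. Thus the hypothesis of Lemma 2.2 holds with
$$\Theta\ll1+\max_i\Theta_iB_i^{-\delta},\qquad\mathbf E\Theta^2\ll1+\sum_iB_i^{-2\delta}\ll1 .$$
Its case $t=0$ gives $\int_0^{n^{-1/2}}\psi\ll\Theta/n$, and Lemma 2.2 bounds the integral over $[n^{-1/2},1]$. Esseen's concentration inequality [BG, (3.12)] now yields
$$Q(T_*;\lambda)\ll(1+\lambda)\,\mathbf E\int_0^1\psi(t)\,dt\ll(1+\lambda)/n .\qquad\square$$

## 4. Proof of Theorem 1.1

The following lemma is proved in Section 6.

**LEMMA 4.1.** *For all $t>0$,*
$$|\hat F_0(t)|\lesssim(1+t)^{-9/2},\qquad|\hat F_1(t)|\lesssim\sqrt L\,t^2(1+t)^{-9/2}. \tag{4.1}$$
*If $L\le c\varrho^{36}$ and $0<t\le L^{-1/4}$, then*
$$|\hat F(t)-\hat F_0(t)-\hat F_1(t)|\lesssim L(t^3+t^4)(1+t)^{-17/4}\log(2+t). \tag{4.2}$$

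If $L>c\varrho^{36}$, then (4.1) gives $\Delta\lesssim1+\sqrt L\lesssim L$. So assume $L\le c\varrho^{36}\le1$. By (4.1), $\sup|(F_0+F_1)'|\lesssim1$. Esseen's smoothing inequality therefore gives
$$\Delta\lesssim L+\int_0^{1/L}|\hat F-\hat F_0-\hat F_1|\frac{dt}t .$$

The range $t\le L^{-1/4}$ contributes $\lesssim L$ by (4.2). Beyond it, $\hat F_0$ and $\hat F_1$ contribute $\lesssim L^{9/8}$ by (4.1).

The statistic $T$ has the form (2.3) with $k=k_1$. Hence $\hat F$ contributes $\lesssim L^{9/8}$ on $[L^{-1/4},L^{-1/2}]$, by (2.4). Finally, by Lemma 2.1, the function $\psi(t/L)$ with $S=T$ satisfies the hypothesis of Lemma 2.2 for $s=9$ and $n=1/L$. Therefore
$$\int_{L^{-1/2}}^{1/L}|\hat F(t)|\frac{dt}t\ll L\,\mathbf E\Theta^2\lesssim L .\qquad\square$$

## 5. A multiplicative inequality for merged vertices

We prove Lemma 2.1. Constants in this section may depend on $d$. Since
$$\tau^{-d/2}+(\tau L_0)^{d/2}\ge L_0^{d/4}, \tag{5.1}$$
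we may assume that $L_0\le c\eta$ with a small $c$. Put $n=\lfloor1/L_0\rfloor$.

*Reduction to block signs.* Split $U$ into blocks $U(1),\dots,U(dn)$ and $W$ into blocks $W(1),\dots,W(dn)$, to be chosen below. Empty blocks are allowed. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then
$$\psi(t)\psi(t+\tau)=\big|\mathbf E\{\exp(i(t+\tau)S(\varepsilon)-itS(\varepsilon'))\,|\,\mathcal F\}\big| .$$
For each $u\in U(a)$ with $\varepsilon_u=\varepsilon_u'$, multiply both signs by a new independent sign $\sigma_a$. Do the same in $W(b)$ with signs $\sigma'_b$. This preserves the law of $(\varepsilon,\varepsilon')$.

As a function of the new signs, the phase equals $\tau\sum w_{ab}\sigma_a\sigma'_b$ plus a function of $\sigma$ plus a function of $\sigma'$. Here
$$w_{ab}=\sum_{u\in U(a),\,v\in W(b)}k(Y_u,Y_v),\qquad Y_u=\tfrac14(\varepsilon_u+\varepsilon'_u)(\delta_{X_u^+}-\delta_{X_u^-}).$$
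Apply the Cauchy–Schwarz inequality in $\sigma'$, and use $|\cos x|\le\vartheta(x):=(3+\cos2x)/4$. This gives
$$\psi(t)\psi(t+\tau)\le\mathbf E\{\beta^{1/2}|\mathcal F\},\qquad\beta=\mathbf E_{\tilde\sigma}\prod_b\vartheta\Big(\tau\sum_aw_{ab}\tilde\sigma_a\Big), \tag{5.2}$$
where $\tilde\sigma$ is the difference of two independent copies of $\sigma$.

*Choice of the blocks.* Cut the matrix $(nw_{ab})$ into $n^2$ submatrices $\mathbb A_{jl}$ of size $d\times d$. For the moment, assign the vertices to blocks independently and uniformly.

Expand $\det\mathbb A_{11}$ multilinearly in the $Y_u$. Given the blocks, the terms are orthogonal. Also, $\mathbf Ef^2(Y_u)=\frac14\int f^2d\mu_u$ for centred $f$. Hence $\mathbf E(\det\mathbb A_{11})^2$ equals $(4d)^{-2d}$ times the part of $\mathcal D_d(k)$ in which the $2d$ points belong to different vertices. By (2.2), the remaining part is $\mathcal O(L_0)$. Thus
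$$\mathbf E(\det\mathbb A_{11})^2\gg\eta. \tag{5.3}$$

Apply Rosenthal's inequality first on $U$, and then on $W$ in its scalar and Hilbert space forms. We get
$$\mathbf E|w_{11}|^3\ll n^{-2}\iint|k|^3+n^{-5/2}\Big(\int\|k(x,\cdot)\|^3+\int\|k(\cdot,y)\|^3\Big)+n^{-3}\ll n^{-3},$$
because each integral in parentheses is at most $\sqrt{2L_0}$.

Fix a permutation $\pi$. Given the blocks, the entries $w_{a,\pi(a)}$, $a\le d$, are independent. By Jensen's inequality, their conditional third absolute moments increase with the sets $U(a)$ and $W(\pi(a))$. The membership indicators of the blocks are negatively associated, being a union of independent multinomial vectors. So the mean of a product of nonnegative increasing functions of disjoint groups of them is at most the product of the means [Joag-Dev and Proschan (1983)]. Consequently $\mathbf E|\det\mathbb A_{11}|^3\ll1$.

With (5.3) and Hölder's inequality, this gives $\mathbf P\{(\det\mathbb A_{11})^2\ge c\eta\}\gg\eta^3$. Call a matrix *good* if it and its inverse have norm at most $K$. By Markov's inequality for the entries, there is a $K$ with $1\le K\ll\eta^{-c(d)}$ such that each $\mathbb A_{jl}$ is good with probability at least $1/K$.

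Now fix blocks for which the expected proportion of good submatrices is at least $1/K$. This proportion depends on $2n$ independent groups of variables, and each group changes it by at most $1/n$. By the bounded differences inequality, it is at least $1/(2K)$ outside an event $\mathcal B$ with
$$\mathbf P\{\mathcal B\}\le\exp\{-n/(4K^2)\}.$$
Put $r=\lceil n/(4K)\rceil$. Outside $\mathcal B$ there are $r$ indices $j$ for each of which $r$ of the matrices $\mathbb A_{jl}$ are good.

*Estimation of $\beta$ outside $\mathcal B$.* This step follows Lemmas 6.5 and 6.6 of BG. Put $\theta=\tau/n$. Since $\vartheta$ is a characteristic function,
$$\beta=\mathbf E\exp\Big\{i\theta\sum_{j,l}\langle\zeta_j,\mathbb A_{jl}\zeta'_l\rangle\Big\}.$$
Here the vectors $\zeta_j,\zeta'_l$ have independent coordinates, with the nonnegative characteristic functions $\cos^2x$ and $\vartheta(x)$ respectively.

Integrate over the $\zeta_j$. Keep the factors of the $r$ selected indices, bound the others by $1$, and apply Hölder's inequality. Repeat this with the $\zeta'_l$ and the good matrices of the resulting row. For some good $\mathbb A$ we obtain
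$$\beta\le\mathbf E\prod_{b\le d}\vartheta^r\big(\theta(\mathbb A^{\mathsf T}Z)_b\big),\qquad Z=\zeta_1+\dots+\zeta_r .$$
The binomial bound $\mathbf P\{Z=z\}\ll r^{-d/2}e^{-c|z|^2/r}$ now gives
$$\beta\ll r^{-d/2}\sum_{z\in\mathbb Z^d,\ y\in\pi\mathbb Z^d}e^{-cq(z,y)},\qquad q(z,y)=\frac{|z|^2}r+r|\theta\mathbb A^{\mathsf T}z-y|^2 .$$
Use half of the exponent to sum over $z$ for fixed $y$. For the other half, use $|y|\le(1+K\theta\sqrt r)\sqrt{q(z,y)}$. This yields
$$\beta\ll r^{-d/2}\Big(1+\frac K{\theta\sqrt r}\Big)^d(1+K\theta\sqrt r)^d\ll K^{3d}(\tau^{-1}+\tau L_0)^d .$$
By (5.1) and (5.2), the lemma holds with $\Theta=c(d)K^{3d/2}+L_0^{-d/4}\mathbf P\{\mathcal B|\mathcal F\}$. □

## 6. Expansions of characteristic functions

We prove Lemma 4.1. Fix $t>0$ and put
$$h=tg,\quad f=t\ell,\quad\mathsf M=tM,\qquad\Gamma=\iint|h|^3\le t^3L,\quad\Lambda=\int\mathsf M^4\le t^4L .$$
The letter $h$ also denotes the integral operator. Let $\pi$ be a finite real combination of point masses, and let $0\le\theta\le1$. For the formal sum $\xi=\sqrt\theta G+\pi$, write $\xi(k)=\sqrt\theta G(k)+k(\pi)$ and
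$$\mathcal P(\xi)=\tfrac\theta2I_2(h)+\sqrt\theta\,G(H)+\tfrac12h(\pi,\pi)+f(\pi),\qquad H=f+h(\pi,\cdot).$$
Then $\mathcal P(G)=tT_0$ and $\mathcal P(\sum\delta_{X_u})=tT$. Since $h(x,x)=0$, adding $s\delta_x$ to $\xi$ adds $s(f(x)+\xi(h_x))$ to $\mathcal P(\xi)$.

*Gaussian integration.* Put
$$\mathbb B_\theta=(1-i\theta h)^{-1},\qquad w=\mathbb B_\theta H,\qquad A_\theta=\prod_j(1-i\theta t\lambda_j)^{-1/2}e^{-i\theta t\lambda_j/2}.$$
By (2.1), $|A_\theta|\lesssim(1+\theta t)^{-9/2}$. Diagonalizing $h$, we find
$$\Phi_\theta(\pi):=\mathbf Ee^{i\mathcal P(\sqrt\theta G+\pi)}=A_\theta\, e^{i\mathcal P(\pi)-\theta\langle H,w\rangle/2},\qquad|\Phi_\theta(\pi)|=|A_\theta|e^{-\theta\|w\|^2/2}. \tag{6.1}$$
Moreover, $w(x)=H(x)+i\theta\langle h_x,w\rangle$, and
$$\Phi_\theta(\pi+s\delta_x)=\Phi_\theta(\pi)\exp\{isw(x)-\tfrac12s^2\theta\langle h_x,\mathbb B_\theta h_x\rangle\}. \tag{6.2}$$
Taking $\theta=1$ and $\pi=0$ and differentiating three times, we get
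$$\hat F_1(t)=-\frac i6\hat F_0(t)\int\big(w^3(x)+3w(x)\langle h_x,\mathbb B_1h_x\rangle\big)\,\mu(dx),\qquad w=\mathbb B_1f. \tag{6.3}$$
Here $|w(x)|\le\mathsf M(x)(1+\|w\|)$, so the integral is $\ll\|w\|(1+\|w\|)^2\Lambda^{1/2}$. Together with (6.1), this proves (4.1).

From now on $L\le c\varrho^{36}$ and $t\le L^{-1/4}$, so that $\Gamma,\Lambda\le1$. Define
$$\Psi(\theta)=\mathbf E\Phi_\theta(\Pi^{1-\theta}).$$
Then $\Psi$ is continuous on $[0,1]$ and $\Psi(1)=\hat F_0(t)$.

**LEMMA 6.1.** *We have $|\hat F(t)-\Psi(0)|\lesssim\Lambda(1+t)^{-9/2}$.*

**PROOF.** Replace the $X_u$ by $\Pi^1_u$ one at a time. At the step for $u$, write the phase as $P+H(X_u)$, where $P$ and $H$ depend only on the other vertices. With $z=\int(e^{iH}-1)\,d\mu_u$, the error is $\mathbf Ee^{iP}(1+z-e^z)$. We have
$$1+z-e^z=-z^2\int_0^1(1-s)e^{sz}ds,\qquad z=-\int_0^1(1-s)\int H^2e^{isH}d\mu_u\,ds .$$
Also, $e^{sz}$ is the mean of $e^{iH(\Pi_u^s)}$ with $H$ fixed. Hence the error is a mixture of expectations of $H^2(x)H^2(x')$ times a phase factor, and the phase differs from $P$ by a sum of functions of single vertices.

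Split $H=H_0+\dots+H_6$, where $H_0=f$ and $H_a$ comes from the set $U_a\cup W_a$ of Lemma 2.3. Each product of four parts misses some $a\ge1$ with $u\notin U_a\cup W_a$. Integrate over that set first and use (2.4). The error is
$$\lesssim(1+t)^{-9/2}\sum_a\mathbf E\|H_a\|_{L^2(\mu_u)}^4 .$$
By the fourth moment inequality for independent centred vectors,
$$\mathbf E\|H_a\|^4_{L^2(\mu_u)}\ll\Big(\int\mathsf M^2d\mu_u\Big)^2+\int\|h_y\|^4_{L^2(\mu_u)}\,\mu(dy).$$
The sum of the right side over $u$ is at most $2\Lambda$. □

*Interpolation.* For a function of $s$, let $\mathcal R_n$ denote its value at $1$ minus the sum of its Taylor coefficients at $0$ of orders less than $n$. Let $\mathcal R'_n$ be the same operation in $s'$. Put $r_n(z)=\mathcal R_ne^{isz}$, so that $r_0(z)=e^{iz}$.

Since $\int w\,d\mu=0$, formulas (6.1) and (6.2) give
$$\int\partial_s\Phi_\theta(\pi+s\delta_x)\big|_{s=0}\,\mu(dx)=0,\qquad\partial_\theta\Phi_\theta(\pi)=\frac12\int\partial_s^2\Phi_\theta(\pi+s\delta_x)\big|_{s=0}\,\mu(dx).$$
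Indeed, both sides of the second identity equal $-\frac12\Phi_\theta(\pi)(\langle w,w\rangle+\theta\operatorname{tr}h^2\mathbb B_\theta)$. Combine these identities with the formula
$$\frac d{ds}\mathbf E\Phi(\Pi^s)=\int\mathbf E\big(\Phi(\Pi^s+\delta_x)-\Phi(\Pi^s)\big)\,\mu(dx).$$
Translations of $\pi$ commute, so the calculation can be done twice. With $\xi=\sqrt\theta G+\Pi^{1-\theta}$ it gives
$$\begin{aligned}\Psi'(\theta)&=-\int\mathcal R_3\mathbf Ee^{i\mathcal P(\xi+s\delta_x)}\mu(dx),\\ \Psi''(\theta)&=\iint\mathcal R_3\mathcal R'_3\mathbf Ee^{i\mathcal P(\xi+s\delta_x+s'\delta_y)}\mu(dx)\mu(dy).\end{aligned} \tag{6.4}$$
The differentiations are justified for $\theta>0$, because the factor $e^{-\theta\|w\|^2/2}$ bounds all the integrals uniformly in $\pi$.

In particular,
$$-\Psi'(1)-\hat F_1(t)=\int\mathbf E\,r_4\big(f(x)+G(h_x)\big)e^{itT_0}\,\mu(dx).$$
Use $r_4(z)=\frac16z^4\int_0^1(1-s)^3e^{isz}ds$ and split $G$ into five i.i.d. parts. Each monomial of degree four misses one part. By (6.1), the right side is therefore $\ll|A_{1/5}|\Lambda\lesssim\Lambda(1+t)^{-9/2}$. Furthermore,
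$$\Psi(0)=\Psi(1)-\Psi'(1)+\int_0^1\theta\,\Psi''(\theta)\,d\theta,\qquad\int_0^1\theta\min\{t^2,\theta^{-2}\}\,d\theta\ll\log(2+t).$$
So (4.2) follows from Lemma 6.1 and the next lemma.

**LEMMA 6.2.** *For $0<\theta<1$,*
$$|\Psi''(\theta)|\lesssim(1+t)^{-17/4}\big(\Gamma+\Lambda+\Lambda\min\{t^2,\theta^{-2}\}\big).$$

**PROOF.** *Step 1: splitting.* Put $\epsilon=\theta/8$ and write
$$\xi=\sqrt\epsilon\,G_0+\xi_1+\dots+\xi_7,\qquad\xi_a=\sqrt\epsilon\,G_a+\Pi_{(a)} .$$
The $G_a$ are copies of $G$, the $\Pi_{(a)}$ are copies of $\Pi^{(1-\theta)/7}$, and all are independent.

Let $\varkappa$ be the supremum of $|\mathbf E\exp\{i\mathcal P(\xi_1)+i\xi_1(k)\}|$ over real $k\in L^2(\mu)$. By (6.1), $\varkappa\le|A_\epsilon|$. Also $\varkappa\lesssim(1+t)^{-9/2}$. For $\theta\ge1/2$ this follows from the bound for $A_\epsilon$. For $\theta<1/2$ it follows from the Poisson version of (2.4), after conditioning on $G_1$.

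Put $\nu=1+\sum_j\min\{1,\epsilon^2t^2\lambda_j^2\}$. Then $|A_\epsilon|\ll e^{-c\nu}$, and hence
$$\nu^2\varkappa\ll\varkappa^{17/18}\lesssim(1+t)^{-17/4}. \tag{6.5}$$

*Step 2: a shift of $G_0$.* Let $\beta_j>0$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of $h^2+f\otimes f$. For almost all $x$,
$$(h_x,f(x))=\sum_je_j(x)\,\big(he_j,\langle f,e_j\rangle\big)\quad\text{in }L^2(\mu)\oplus\mathbb R .$$
The vectors $(he_j,\langle f,e_j\rangle)$ are orthogonal, with squared norms $\beta_j$. Define
$$p_x=\sum_{\beta_j>1/\epsilon}e_j(x)e_j,\qquad\bar h_x=h_x-hp_x,\qquad\bar f(x)=f(x)-\langle f,p_x\rangle,$$
$$b(x)=\sum_j\min\{\beta_j,1/\epsilon\}\,e_j^2(x),\qquad\zeta=b^{1/4}\mathsf M^{1/2},\qquad\Xi=\int\zeta^3d\mu .$$
Then $\|hp_x\|\le\mathsf M(x)$, and
$$\|\bar h_x\|^2+\bar f^2(x)+\epsilon^{-1}\|p_x\|^2=b(x)\le\zeta^2(x)\le\mathsf M^2(x), \tag{6.6}$$
$$|\langle\bar h_x,p_y\rangle|\le\sqrt\epsilon\,\zeta(x)\zeta(y),\qquad|\langle hp_x,p_y\rangle|\le\sqrt\epsilon\,\zeta(x)\zeta(y). \tag{6.7}$$
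For the last bound, apply the Cauchy–Schwarz inequality with the positive operator $|h|$, and note that $\langle|h|p_x,p_x\rangle\le\|hp_x\|\,\|p_x\|\le\sqrt\epsilon\,\zeta^2(x)$.

By interlacing, $\beta_{j+1}\le t^2\lambda_j^2$. Since $\zeta^3\le b^{1/2}\mathsf M^2$, it follows that
$$\Xi^2\le\Lambda\int b\,d\mu\le\Lambda\min\{2t^2,\nu\epsilon^{-2}\}. \tag{6.8}$$

Fix $x,y$ and put $p=sp_x+s'p_y$. Apply the Cameron–Martin formula, replacing $\sqrt\epsilon G_0$ by $\sqrt\epsilon G_0-p$. This changes $\mathcal P(\xi)$ by $-\langle f,p\rangle-\xi(hp)+\frac12\langle hp,p\rangle$. Therefore
$$\mathbf Ee^{i\mathcal P(\xi+s\delta_x+s'\delta_y)}=\mathbf E\,e^{i\mathcal P(\xi)}\,\chi(s,s')\,e^{iss'h(x,y)+isz(x)+is'z(y)}. \tag{6.9}$$
Here $z=z_1+\dots+z_7$ with $z_a(x)=\xi_a(\bar h_x)$, and
$$\begin{aligned}\log\chi={}&\frac{G_0(p)}{\sqrt\epsilon}-\frac{\|p\|^2}{2\epsilon}+is\big(\bar f(x)+\sqrt\epsilon G_0(\bar h_x)\big)+is'\big(\bar f(y)+\sqrt\epsilon G_0(\bar h_y)\big)\\&-\tfrac i2\langle hp,p\rangle-i\langle s\bar h_x+s'\bar h_y,p\rangle .\end{aligned}$$

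Thus $\chi$ depends on $G_0$ only, and $|\chi|$ is a probability density. Regard $\log\chi$ as a quadratic polynomial in $s\zeta(x)$ and $s'\zeta(y)$. By (6.6) and (6.7), its second derivatives are bounded. Under the density $|\chi|$, its first derivatives are Gaussian, with bounded variance and with mean $\mathcal O(1+s\zeta(x)+s'\zeta(y))$. Hence, for $j,j'\le3$ and $s,s'\in[0,1]$,
$$\mathbf E|\partial_s^j\partial_{s'}^{j'}\chi|\ll\zeta^j(x)\,\zeta^{j'}(y)\big(1+s\zeta(x)+s'\zeta(y)\big)^{j+j'}. \tag{6.10}$$

*Step 3: the Taylor remainders.* Put $C=\chi\,e^{isz(x)+is'z(y)}$ and $a=h(x,y)$. Expanding $e^{iss'a}$ gives
$$\mathcal R_3\mathcal R'_3(e^{iss'a}C)=\sum_{n=1}^3\frac{(ia)^{3-n}}{(3-n)!}\,\mathcal R_n\mathcal R'_nC+r_3(a)\,C(1,1). \tag{6.11}$$
Fix $n$. Let $J_l$ be the $l$th Taylor coefficient in $s$ if $l<n$, and let $J_n=\mathcal R_n$. Define $J'_l$ in the same way for $s'$. Then
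$$\mathcal R_n\mathcal R'_nC=\sum_{l,l'=0}^n(J_lJ'_{l'}\chi)\,r_{n-l}(z(x))\,r_{n-l'}(z(y)). \tag{6.12}$$
We claim that
$$\mathbf E|J_lJ'_{l'}\chi|\ll\zeta^l(x)\,\zeta^{l'}(y). \tag{6.13}$$
If $l<n$ or $\zeta(x)\le1$, then $J_l$ is a mixture of $l$th derivatives at points with $s\zeta(x)\le1$. Otherwise write $J_n$ as evaluation at $s=1$ minus lower Taylor coefficients, and use $\zeta^j(x)\le\zeta^n(x)$ for $j\le n$. Treat $J'_{l'}$ likewise. Then (6.10) gives (6.13) in each case. In particular, evaluation at $s=1$ combined with a derivative of order $j'\le n$ costs $\mathcal O(\zeta^{j'}(x)\zeta^{j'}(y))$.

Next, with $z_{<k}=z_1+\dots+z_{k-1}$ and $z_{>k}=z_{k+1}+\dots+z_7$, we have
$$r_j(z)=\sum_{k=1}^7\sum_{l<j}\frac{(iz_{<k})^l}{l!}\,r_{j-l}(z_k)\,e^{iz_{>k}},\qquad1\le j\le3 .$$
Expand the powers of $z_{<k}$. The coefficient of each exponential then depends on at most three of the $\xi_k$. Put $z_*=\max_k|z_k|$ and $\omega(z)=\min\{z^2,|z|^3\}$. Each coefficient is
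$$\ll z_*^{j-1}\min\{1,z_*\}\le\omega(z_*)^{j/3}.$$

Hence, in every resulting term of (6.12), one of the seven $\xi_k$ occurs only in the phase. Integrating over it first produces the factor $\varkappa$. Put $\Omega=\zeta^3+\sum_k\omega(z_k)$. By (6.11)–(6.13) and the independence of $G_0$, the result of applying $\mathcal R_3\mathcal R_3'$ to (6.9) is
$$\ll\varkappa\sum_{n=0}^3|a|^{3-n}\,\mathbf E\big(\Omega(x)\Omega(y)\big)^{n/3}\ll\varkappa\big(|a|^3+\mathbf E\,\Omega(x)\Omega(y)\big).$$
By (6.4),
$$|\Psi''(\theta)|\ll\varkappa\Big(\Gamma+\mathbf E\Big(\int\Omega\,d\mu\Big)^2\Big). \tag{6.14}$$

*Step 4: moments.* Since $\omega(z+z')\ll\omega(z)+\omega(z')$, we may treat the Gaussian and Poisson parts of $z_k$ separately. By Minkowski's inequality and (6.6), the Gaussian part contributes $\mathcal O(\Xi^2)$ to the last expectation in (6.14).

Put $\bar h^y(x)=\bar h_x(y)=h(x,y)-\langle h_y,p_x\rangle$. The function $\bar h^y$ is an orthogonal projection of $h_y$, so $\|\bar h^y\|\le\mathsf M(y)$. By (6.7),
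$$\bar\Gamma:=\iint|\bar h_x(y)|^3\ll\Gamma+\epsilon^{3/2}\Xi^2 .$$
By (6.8) and $\Gamma,\Lambda\le1$, it follows that $\bar\Gamma^2\ll\Gamma+\nu\Xi^2$.

Since $\int\bar h_x\,d\mu=0$, the Poisson part of $z_k$ is the compensated Poisson integral of $y\mapsto\bar h^y$. Write it as $Y_1+Y_2$, where $Y_1$ is the compensated integral over $\{y:\|\bar h^y\|_3^3\le\|\bar h^y\|_2^2\}$.

We use the inequality of Hoffmann-Jørgensen (1974) in its Poisson form. If $Y$ is the compensated integral of a function $v$ with values in a separable Banach space, and the intensity is at most $\mu$, then
$$\mathbf E\|Y\|^q\ll_q(\mathbf E\|Y\|)^q+\int\|v\|^qd\mu,\qquad q\ge2 .$$
This form follows from the usual one by writing $Y$ as a sum of a growing number of i.i.d. terms.

The scalar case gives $\mathbf E\|Y_1\|_3^3\ll\Xi+\bar\Gamma$. By the choice of the set, $\mathbf E\|Y_2\|_2^2\le\bar\Gamma$. On that set, $\|\bar h^y\|_3^6\le\mathsf M^4(y)$. Applying the inequality in $L^3(\mu)$ and in $L^2(\mu)$, we get
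$$\mathbf E\|Y_1\|_3^6+\mathbf E\|Y_2\|_2^4\ll\Xi^2+\bar\Gamma^2+\Lambda .$$
Finally, $\int\omega(Y_1+Y_2)\,d\mu\ll\|Y_1\|_3^3+\|Y_2\|_2^2$. So (6.14) becomes $|\Psi''(\theta)|\ll\varkappa(\Gamma+\Lambda+\nu\Xi^2)$, and the lemma follows from (6.5) and (6.8). □

## 7. Applications. Optimality of the eigenvalue condition

**PROOF OF COROLLARY 1.2.** For (1.2),
$$L=2\gamma_3m^{-1/2}+\gamma_{2,2}\,m^{-2}\sum_v(\deg v)^2 .$$
The eigenvalues of $g$ are $a_iq_j/\sqrt m$, and $\sum a_i^2=2m$. The eight largest involve at most eight indices $j$, so $\varrho^2\ge2\sum_{j\ge9}q_j^2$. For a regular graph, $m^{-2}\sum(\deg v)^2=4/N\le3m^{-1/2}$. This proves (i).

If the maximal degree is $D\le\sqrt{m/8}$, then $\varrho^2\ge2-8D^2/m\ge1$ and $\sum(\deg v)^2\le2Dm$. This proves (ii). □

Now consider the statistic of BG,
$$T=N^{-1}\sum_{u<v}\phi(X_u,X_v)+N^{-1/2}\sum_u\phi_1(X_u),\qquad N\ge2,$$
with $\phi$ degenerate and $\phi_1$ centred. Here we normalize by $\mathbf E\phi^2+\mathbf E\phi_1^2=1$. Let $\Delta_N$ be the error defined in (1.8) of BG, which refers to the limit law and its Edgeworth correction.

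**THEOREM 7.1.** *If $q_9\neq0$, then*
$$\Delta_N\le c_1\Big(\sum_{j\ge9}q_j^2\Big)^{-c_2}\,\frac{\mathbf E\phi_1^4+\gamma_3+\gamma_{2,2}}N .$$

**PROOF.** We have $N^{-1}\ll L\ll(\mathbf E\phi_1^4+\gamma_3+\gamma_{2,2})/N$ and $\varrho^2\ge\frac14\sum_{j\ge9}q_j^2$. So it suffices to compare our $F_0+F_1$ with the approximation of BG.

Let $h^\circ$ equal $t\phi/N$ on each $\mathcal X_u^2$ and vanish elsewhere. Put $h_z=h+zh^\circ$ in place of $h$ in (6.1) and (6.3), with $\theta=1$ and $\pi=0$. For $z=0$ we get our transforms, and for $z=1$ those of BG. For $0\le z\le1$,
$$\operatorname{tr}|h^\circ h_z|\le2t^2/N,\qquad\|h^\circ\|_{\rm op}\le t/N,\qquad\|h^\circ_x\|\ll\mathsf M(x)/\sqrt N .$$
Moreover, $\partial_z\mathbb B_1=i\mathbb B_1h^\circ\mathbb B_1$ and
$$\partial_z\log\hat F_0=-\tfrac12\operatorname{tr}(h^\circ h_z\mathbb B_1)-\tfrac i2\langle w,h^\circ w\rangle .$$
Estimating as after (6.3), we obtain
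$$|\partial_z\hat F_0|\lesssim N^{-1}t(1+t)^{-7/2},\qquad|\partial_z\hat F_1|\lesssim(L/N)^{1/2}\,t^2(1+t)^{-5/2}.$$
Both bounds have integrals $\lesssim L$ against $dt/t$. □

**PROOF OF THEOREM 1.5.** As in the examples of Senatov (1998) and Huang and Orbanz (2024), we perturb a Gaussian form by a small non-Gaussian term. We choose an indefinite form, which produces a logarithm.

Let $Y=\frac12(\eta_1^2+\dots+\eta_7^2-\eta_8^2)$. As $t\to+\infty$,
$$\mathbf Ee^{itY}=(1-it)^{-7/2}(1+it)^{-1/2}=-it^{-4}+\mathcal O(t^{-5}).$$
Let $Z,Z'$ be symmetric and independent of $Y$, with equal variances and finite sixth moments. Split the inversion integral at $t=1$ and $t=1/\epsilon$. As $\epsilon\to0$, we get
$$\mathbf P\{Y+\epsilon Z\le0\}-\mathbf P\{Y+\epsilon Z'\le0\}=\frac{\mathbf EZ^4-\mathbf EZ'^4}{24\pi}\,\epsilon^4\log\frac1\epsilon+\mathcal O(\epsilon^4). \tag{7.1}$$

Let $X$ be uniform on $\{\pm1\}^8$, and let $\phi(x,y)=x_1y_1+\dots+x_7y_7-x_8y_8$. The normalization of $\phi$ does not affect $\Delta$. Take the disjoint union of a complete graph on $n$ vertices and a star with $\lfloor\epsilon^2n^2\rfloor$ edges.

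As $n\to\infty$, the sum over the edges, divided by $n$, converges in law to $Y-3+\epsilon Z$, where $Z$ is normal with variance $8$. Its Gaussian counterpart converges to $Y-3+\epsilon Z'$, where $Z'$ is the scalar product of two independent standard normal vectors in $\mathbb R^8$. The fourth moments of $Z$ and $Z'$ are $192$ and $240$. For small $\epsilon$, (7.1) gives
$$\liminf_n\Delta\gg\epsilon^4\log(1/\epsilon),\qquad\text{whereas}\qquad\lim_n\Big(m^{-1/2}+m^{-2}\sum_v(\deg v)^2\Big)\le4\epsilon^4 .$$
Letting $\epsilon\to0$ proves the first assertion.

For the second, keep $\phi$ and add to $X$ an independent coordinate $x_0$, equal to $\pm1$ with probability $1/(2N)$ each and to $0$ otherwise. Put $\phi_1=\epsilon\sqrt N\,x_0$. By symmetry the third moments vanish, as (1.11) of BG requires. With $q_8$ in place of $q_9$, that bound would give $\limsup_N\Delta_N\ll\epsilon^4$, because $\mathbf E\phi_1^4/N=\epsilon^4$.

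However, $T$ converges in law to $Y-3+\epsilon Z$, where $Z$ is the difference of two independent Poisson variables with mean $1/2$. The approximating law is that of $Y-3+\epsilon Z'$ with $Z'$ standard normal. The fourth moments are $4$ and $3$, so (7.1) gives a contradiction. □
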